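# Identifying Hierarchical Structures from Invariants of Low Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear maps equivariant to a hierarchy of symmetries have a closed form, in which the parameters of the building blocks add up. We ask a nonlinear counterpart of this question: what degree must invariant features have before they identify a generic input up to symmetry? Composing the invariants of the blocks multiplies their degrees, and gives a power of the input size $N$. We show that the degrees at most add, and that in a deep hierarchy they grow more slowly still. For $d$ levels of any transitive block on $n$ points, the optimal degree is

$$T\ln n\cdot\operatorname{Li}(d/T)+O(\sqrt d),$$

where Li is the logarithmic integral. The constant $T$ is read off from the parameter-sharing pattern of the block's linear layer, and equals $\pi/2$ for nested sets of scalars. In particular, the degree is asymptotic to $\ln N/\ln\ln N$. The bound is attained by $O(N)$ invariants that can be decoded with $N^{1+o(1)}$ arithmetic operations, given a decoder for the block.

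## 1 Introduction

Sets of sets, sequences of sequences and multiresolution images share one kind of symmetry: each inner structure is transformed independently, and the outer structure rearranges the results. Wang, Albooyeh and Ravanbakhsh [1] model this by the wreath product $K\wr H$ and characterize its equivariant linear maps. If the layers of the two blocks have $r_K$ and $r_H$ parameters, the layer for the hierarchy has $r_K+r_H-1$. The layer for the direct product has $r_Kr_H$.

This economy has a cost. A binary hierarchy on a million leaves has a layer with 21 parameters, so it also has very few invariants of low degree. How high must the degree go before the invariants determine the input? The answer limits networks with polynomial activations, and it governs how many noisy observations are needed to estimate a signal [2, 3].

For intuition, consider a sequence of sequences. We can pool each inner sequence and identify the resulting outer sequence up to a shift. The pooled values then act as *addresses*. By summing an inner invariant against enough different addresses, we can solve for its value on every inner sequence. The degree of the address is added to that of the invariant, so degrees need not multiply.

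Deep hierarchies offer cheaper addresses. A substructure of height $h$ has roughly $(h/T)^k$ invariants of small degree $k$, and these can tell equally many copies of it apart. Level $h$ should therefore cost only $\ln n/\ln(h/T)$ in degree. Our main result is that the sum of these costs is both sufficient and necessary.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats two levels first, then gives a lower bound for every hierarchy, and combines the two for deep hierarchies. Section 5 applies the result to estimation from noisy data.

## 2 Related Works

Recovering an orbit from invariants is the algebraic core of multi-reference alignment [2–4]. Degree three suffices generically for the regular representation of any finite group [2, 5]. Recent work treats spherical, dihedral and projected models [6, 7]. Bandeira et al. [2] also study mixtures of signals, which are closely related to the two-level group $K\wr S_n$. In machine learning, generically separating invariants have been proposed as lightweight features [8].

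Several of our tools are classical. Recovering the coordinates of a multiset from weighted power sums is familiar from the theory of multisymmetric functions [9]. We count invariants by Pólya's method [10], and reach a differential equation of the kind that enumerates increasing trees [11]. Our lower bound adapts Kraft's inequality for prefix codes [12].

**Relation to Blum-Smith and Derksen.** For a finite group $G$, they show that the field of invariants is generated in degree $2D+1$ whenever polynomials of degree at most $D$ span all rational functions over that field [13]. This requires at least $|G|$ such polynomials. For a hierarchy with bounded blocks, $|G|$ is exponential in $N$, so the resulting bound is at least $N^{1-o(1)}$. Our addresses only have to span the functions on the vertices of one level. To our knowledge, the optimal degree for iterated wreath products has not been determined before, even in order of magnitude.

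## 3 Preliminaries

### 3.1 Hierarchies

Let $H_1,\dots,H_d$ be transitive permutation groups on $n_1,\dots,n_d\ge2$ points. Starting from the trivial group $G_0$ on one point, put $G_h=G_{h-1}\wr H_h$. This group acts on the $N_h=n_1\cdots n_h$ leaves of a tree of height $h$. We write $G=G_d$, $N=N_d$ and $n_0=N_0=1$. An input $x\in\mathbb R^{N\times C}$ has $C$ channels at each leaf, and $(gx)_{gi}=x_i$.

The orbit sums of monomials form a basis of the invariant polynomials. Let $u_h(t)$ be the series whose coefficient of $t^k$, for $k\ge1$, is the number of $G_h$-orbits of monomials of degree $k$. It has no constant term and converges for $0\le t<1$. For example, $u_0(t)=(1-t)^{-C}-1$.

### 3.2 Identifying Invariants

A property holds for *generic* $x$ if it holds outside the zeros of some nonzero polynomial. A finite list $F$ of invariant polynomials is *identifying* if, for generic $x$ and every $y$, the equality $F(y)=F(x)$ implies $y\in Gx$. We study two numbers:

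- $\beta(G)$ is the least $k$ for which some list of degree at most $k$ is identifying.
- $\gamma(G)$ is the least $k$ for which some list of degree at most $k$ has a Jacobian of rank $NC$ at some point.

If the Jacobian of $F$ never has rank $NC$, the constant rank theorem gives a curve through every generic input on which $F$ is constant. Orbits are finite, so an identifying list has a Jacobian of full rank at generic points. Hence $\gamma(G)\le\beta(G)$. Both numbers are finite, because the invariants of a finite group are finitely generated and separate orbits.

The gradient of an invariant with respect to the first channel is an equivariant map into $\mathbb R^N$. Wherever the Jacobian of a list has full rank, these gradients span $\mathbb R^N$.

## 4 The Identifying Degree of Product Groups

### 4.1 Composing Two Levels

Our first rule has the same form as the parameter count of [1]. The second improves on it when the inner structure has many invariants.

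> **Theorem 4.1.** Let $K$ and $H$ be permutation groups, with $H$ acting on $P$ points.
>
> (a) $\beta(K\wr H)\le\beta(K)+\beta(H)-1$.
>
> (b) If $K$ has $P$ linearly independent invariants of degree at most $k$, where $k\ge1$, then
> $$\beta(K\wr H)\le k+\max\{\beta(K),\,\beta(H)-1\}.$$

*Proof.* Write $x=(x_1,\dots,x_P)$ for the inner structures, and let $\bar x\in\mathbb R^{P\times C}$ be their sum-pooled values. Take identifying lists $F_K$ and $F_H$ of optimal degree.

Choose $P$ members of $F_H$ whose first-channel gradients are the rows of a generically invertible matrix $A(z)$. Each row is $H$-equivariant and has degree at most $\beta(H)-1$. For a $K$-invariant $f$, let $f[x]=(f(x_p))_p\in\mathbb R^P$. The entries of $A(\bar x)f[x]$ are then $K\wr H$-invariant.

For (a), use the list

$$F_H(\bar x),\qquad A(\bar x)f[x]\quad(f\in F_K).\tag{1}$$

If $x$ is generic, so are $\bar x$ and every $x_p$. Suppose that $y$ gives the same values as $x$. The first part gives $\bar y\in H\bar x$. After moving the inner structures of $y$ by an element of $H$, we may assume $\bar y=\bar x$. Inverting $A(\bar x)$ gives $f[y]=f[x]$ for all $f\in F_K$. Thus $y_p\in Kx_p$ for every $p$. The copies of $K$ act independently, so $y$ is in the orbit of $x$.

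For (b), let $q_1,\dots,q_P$ be the given invariants and put $B(x)=(q_i(x_p))_{i,p}$. Linearly independent functions have a nonsingular evaluation matrix at some choice of points, so $B(x)$ is generically invertible. Use the list

$$F_H(\bar x),\qquad A(\bar x)q_i[x]\quad(1\le i\le P),\qquad B(x)f[x]\quad(f\in F_K).\tag{2}$$

All entries are invariant. As before, we may assume $\bar y=\bar x$. The second part gives $B(y)=B(x)$, and the third then gives $f[y]=f[x]$. The three parts have degrees at most $\beta(H)$, $\beta(H)-1+k$ and $k+\beta(K)$. ∎

### 4.2 A Lower Bound for Every Hierarchy

Seen from one leaf, the input splits into the leaf itself and the siblings of each of its ancestors. An equivariant polynomial is a sum of products of features of these parts. Features taken high in the tree are plentiful, but they are constant on large subtrees and cannot distinguish nearby leaves. The next theorem quantifies this restriction. Put

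$$\Phi_0=1+u_0,\qquad \Phi_h=(1+u_{h-1})^{n_h-1}\quad(h\ge1).$$

> **Theorem 4.2.** For every hierarchy and all $1>t_0\ge t_1\ge\dots\ge t_d>0$,
> $$\gamma(G)\ \ge\ 1+\sum_{h=0}^d\frac{\ln n_h-\ln\Phi_h(t_h)}{\ln(1/t_h)}.\tag{3}$$
> In particular, with $R=1+\sum_{h=1}^d(n_h-1)$,
> $$\gamma(G)\ \ge\ 1+\frac{\ln N-1}{\ln(2CR)}.\tag{4}$$

Appendix A gives the proof. For a hierarchy of sequences, $R$ is exactly the number of parameters in the layer of [1]. The following examples use one channel.

**Example 1 (Nested Long Sequences).** Let every block be the cyclic group on $n$ points. In the proof of Theorem 4.1(a), we may take the rows of $A(z)$ to be the $n$ shifts of $z$. They are equivariant, linear and generically independent. A single sequence is identified in degree three [2, 4], so $\beta(G)\le d+2$. When $n>e(2d)^{d-1}$, the right side of (4) exceeds $d$, and therefore

$$d+1\le\gamma(G)\le\beta(G)\le d+2.$$

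The direct product of the same blocks acts regularly, so degree three suffices for it at every $d$.

**Example 2 (Nested Large Sets).** Let every block be $S_n$. An invariant of degree below $n$ sees each innermost set through fewer than $n$ power sums, so $\gamma(G)\ge n$.

For an upper bound, put $j=\lceil\log_2n\rceil$. The products of distinct power sums of orders at most $j$ are $2^j\ge n$ linearly independent invariants of $S_n$, of degree at most $j^2$. Every $G_h$ with $h\ge1$ has at least as many. Since $\beta(S_n)=n$, Theorem 4.1(b) gives

$$n\le\gamma(G)\le\beta(G)\le n+(d-1)\lceil\log_2n\rceil^2.$$

### 4.3 Deep Hierarchies

Now let every level use the same block $H$ on $n$ points. The block may itself be a hierarchy, such as a sequence of sets.

Its equivariant linear layer has one parameter on the diagonal. Let $b$ be the number of off-diagonal parameters, that is, the number of orbits on ordered pairs of distinct points. Let $a\le b$ be the number of these orbits that are closed under transposition. Define

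$$T=\int_C^\infty\frac{2\,dw}{bw^2+aC},\qquad \operatorname{Li}(y)=\int_2^y\frac{ds}{\ln s}.\tag{5}$$

> **Theorem 4.3.** Fix the number of channels $C$.
>
> (a) For $d$ levels of a fixed transitive block $H$ on $n\ge2$ points, both $\gamma(G)$ and $\beta(G)$ equal
> $$T\ln n\cdot\operatorname{Li}(d/T)+O(\sqrt d).\tag{6}$$
>
> (b) For any sequence of $d$ transitive blocks with sizes between $2$ and $n$, both equal
> $$\frac{\ln N}{\ln d}+O\!\left(\frac{d}{\ln^2d}\right).$$
>
> The implied constants depend only on $n$ and $C$.

Appendix B gives the proof. Up to the error term, the block enters (6) only through its *linear* layer. For instance, every doubly transitive block on $n$ points behaves like $S_n$. The table lists $T$ for one channel.

| Block | $a$ | $b$ | $T$ |
|---|---|---|---|
| Set | $1$ | $1$ | $\pi/2$ |
| Sequence of odd length $n$ | $0$ | $n-1$ | $2/(n-1)$ |
| Sequence of even length $n$ | $1$ | $n-1$ | $\frac{2}{\sqrt{n-1}}\arctan\frac1{\sqrt{n-1}}$ |
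| Edge weights of a graph on at least four nodes | $2$ | $2$ | $\pi/4$ |

**Example 3 (Counting Equations and Unknowns).** One might expect identification as soon as there are $NC$ linearly independent nonconstant invariants. By (10) below, this happens at degree at most $\ln N/\ln(d/T)+O(d/\ln^3d)$. However,

$$\operatorname{Li}(y)=\frac{y}{\ln y}+\frac{y}{\ln^2y}+O\!\left(\frac{y}{\ln^3y}\right).$$

So the true degree is larger by at least $(1-o(1))\ln N/\ln^2d$. This gap exceeds the error term in (6).

**Example 4 (Exceptional Inputs).** Genericity is essential. A hierarchy of sets and cyclic sequences contains an $N$-cycle. Number the leaves along this cycle, and take the pure frequency $x_j=\cos(\theta+2\pi j/N)$, a standard hard case in multi-reference alignment. An invariant of degree below $N$ becomes a trigonometric polynomial in $\theta$ of degree below $N$ and period $2\pi/N$. It is therefore constant. Separating *all* orbits requires degree at least $N$.

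### 4.4 Efficient Decoding

The proof of Theorem 4.1 reconstructs the input by solving linear systems. Call a procedure that returns a point of a generic orbit, given the values of an identifying list, a *decoder*.

> **Claim 1.** The upper bound in (6) is attained by a list of $O(N)$ invariants. This list has a decoder that uses $N^{1+o(1)}$ exact arithmetic operations and $O(N)$ calls to a decoder for $H$.

Appendix C gives the count.

## 5 Application: Estimation from Noisy Copies

Suppose we observe independent samples $g_ix+\sigma\varepsilon_i$, where $g_i$ is uniform in $G$ and $\varepsilon_i$ is standard Gaussian. For fixed $G$ and $x$, and $\sigma\to\infty$, the following is known [2]; see also [3].

- If the invariants of degree at most $k$ determine the orbit of $x$, then $O(\sigma^{2k})$ samples suffice to estimate it with any fixed accuracy and confidence.
- If another orbit shares all invariants of degree below $k$ with $x$, then distinguishing the two with success probability $2/3$ requires $\Omega(\sigma^{2k})$ samples.

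For generic $x$, the exponent of $\sigma$ in the sample complexity therefore lies between $2\gamma(G)$ and $2\beta(G)$. By Theorem 4.3 it is

$$2T\ln n\cdot\operatorname{Li}(d/T)+O(\sqrt d).$$

For a scalar signal on the leaves of a binary tree, this is $\pi\ln2\cdot\operatorname{Li}(2d/\pi)+O(\sqrt d)$. If the symmetry is the direct product of the same $d$ swaps, the exponent is at most six.

## Conclusion

The degree needed to identify a generic hierarchical signal is at most additive over the levels. In a deep hierarchy, level $h$ contributes $\ln n/\ln(h/T)$, up to a total error of $O(\sqrt d)$, and the equivariant linear layer of the block determines $T$. We have not determined the true size of this error or the numerical stability of the decoder.

## A Proof of Theorem 4.2

**Part 1: a basis of equivariant maps.** Fix a leaf $o$. *Shell* $h$ consists of the leaves whose lowest common ancestor with $o$ has height $h$. Thus shell $0$ is $\{o\}$, and for $h\ge1$ shell $h$ consists of $n_h-1$ subtrees of height $h-1$.

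The stabilizer of $o$ is a direct product $U_0\times\dots\times U_d$, in which $U_h$ acts on shell $h$ alone. Here $U_0$ is trivial, and $U_h$ is the semidirect product of $G_{h-1}^{\,n_h-1}$ with a point stabilizer of $H_h$. The polynomials invariant under this stabilizer therefore have a basis of *words* $f_0f_1\cdots f_d$. Each letter $f_h$ is the $U_h$-orbit sum of a monomial, possibly $1$, in the variables of shell $h$.

A polynomial $f$ invariant under the stabilizer defines an equivariant map by $\hat f(x)_{go}=f(g^{-1}x)$. Every equivariant polynomial map into $\mathbb R^N$ arises in this way from its coordinate at $o$. The correspondence preserves degrees and turns products into entrywise products.

The stabilizer of the height-$h$ ancestor of $o$ is $G_h\times U_{h+1}\times\dots\times U_d$, and it fixes every letter $f_j$ with $j>h$. For these letters, $\hat f_j(x)$ is thus constant on each subtree of height $h$. Consequently, for fixed $x$, all words with a given prefix $(f_0,\dots,f_h)$ evaluate into one subspace of dimension at most $N/N_h$.

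**Part 2: a prefix code.** Give the letter $f_h$ the weight $t_h^{\deg f_h}/\Phi_h(t_h)$. For $h\ge1$, the series $\Phi_h$ counts the monomial orbits of the subgroup $G_{h-1}^{\,n_h-1}$ of $U_h$. For $h=0$, it counts all monomials in the shell. So the weights in each shell sum to at most one. We regard them as probabilities of independent draws, and put any remaining mass on a dummy outcome.

Call a prefix $(f_0,\dots,f_h)$ *common* if its probability exceeds $1/N_h$. The minimal common prefixes describe disjoint events, so their values of $1/N_h$ sum to strictly less than one. By Part 1, at any $x$ the words with a common prefix span a subspace of dimension less than $N$.

Choose $x$ at which the invariants of degree at most $\gamma(G)$ have a Jacobian of full rank. Their first-channel gradients span $\mathbb R^N$, and they are combinations of words of degree at most $\gamma(G)-1$. Hence some word of degree at most $\gamma(G)-1$ has no common prefix. For this word, put

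$$\lambda_h=\ln(1/t_h),\qquad \xi_h=\lambda_h\deg f_h+\ln\Phi_h(t_h)-\ln n_h.$$

Having no common prefix means that $\xi_0+\dots+\xi_h\ge0$ for every $h$. The numbers $1/\lambda_h$ are positive and nonincreasing, so summation by parts gives $\sum_h\xi_h/\lambda_h\ge0$. Together with $\sum_h\deg f_h\le\gamma(G)-1$, this proves (3).

**Part 3: the explicit bound.** A monomial orbit of $G_h$ is an $H_h$-orbit of assignments of one monomial orbit of $G_{h-1}$ to each child of the root. Call a child *occupied* if its monomial is nonconstant. By transitivity, we can move an occupied child to the first position. Therefore $u_h\le u_{h-1}(1+u_{h-1})^{n_h-1}$.

Bernoulli's inequality now gives $1/u_h\ge1/u_{h-1}-(n_h-1)$. It also gives $1/u_0(t)\ge1/(Ct)-1$. Hence

$$\frac1{u_h(t)}\ \ge\ \frac1{Ct}-1-\sum_{j=1}^h(n_j-1).\tag{7}$$

At $t=1/(2CR)$, every $u_h(t)$ is at most $1/R$. It follows that

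$$\sum_{h=0}^d\ln\Phi_h(t)\le u_0(t)+\sum_{h=1}^d(n_h-1)u_{h-1}(t)\le1.$$

Taking all $t_h=t$ in (3) proves (4). ∎

## B Proof of Theorem 4.3

All constants may depend on $n$ and $C$. There are finitely many blocks of size at most $n$, so dependence on the block causes no further loss. We may assume that $d$ is large.

### B.1 Counting Invariants

Sort the monomial orbits of $G_{h+1}$ by their number of occupied children. Those with one occupied child contribute $u_h(t)$.

For two occupied children, there are $(b-a)/2$ orbits of unordered pairs whose members cannot be swapped, and each contributes $u_h(t)^2$. The other $a$ orbits each contribute $(u_h(t)^2+u_h(t^2))/2$. Thus

$$u_{h+1}(t)=u_h(t)+\frac b2u_h(t)^2+\frac a2u_h(t^2)+r_h(t).\tag{8}$$

The remainder $r_h$ counts orbits with at least three occupied children. It has nonnegative coefficients, and $r_h(t)\le2^nu_h(t)^3$ whenever $u_h(t)\le1$.

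Put $\psi(w)=(bw^2+aC)/2$. Let $w(s)=\sum_m e_ms^m/m!$ solve $w'=\psi(w)$ with $w(0)=C$. Then $e_0=C$, and for $m\ge1$,

$$e_m=\frac b2\sum_{i+j=m-1}\binom{m-1}{i}e_ie_j+\frac{aC}2\,\mathbf 1_{m=1}.\tag{9}$$

For sets with one channel, $w=\sec+\tan$ and the $e_m$ are the Euler zigzag numbers.

**Claim 2.** There is $c\in(0,1]$ such that, for all $1\le m\le h$,

$$[t^{m+1}]\,u_h(t)\ \ge\ e_m\binom hm\ \ge\ c\left(\frac{h-m}{T}\right)^m.\tag{10}$$

*Proof.* We prove the first inequality for all $m\ge0$ by induction on $h$. It holds for $m=0$, since $[t]u_h=C$, and it holds for $h=0$. If $i+j=m-1$, then

$$\binom hi\binom hj\ge\binom{m-1}{i}\binom h{m-1}.$$

So (8), (9) and the induction hypothesis give

$$[t^{m+1}]u_{h+1}\ge e_m\binom hm+e_m\binom h{m-1}=e_m\binom{h+1}m.$$

For the second inequality, we solve the differential equation. If $a=0$, then $w(s)=2/(b(T-s))$. Otherwise, with $\omega=\sqrt{abC}/2$,

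$$w(s)=\sqrt{aC/b}\,\cot\big(\omega(T-s)\big),\qquad \omega T=\arctan\sqrt{a/(bC)}\le\pi/4.$$

In either case, $w(s)-2/(b(T-s))$ is analytic for $|s|<3T$. Hence $e_m/m!\sim(2/b)T^{-m-1}$. All $e_m$ are positive, so $e_m/m!\ge cT^{-m}$ for some $c\in(0,1]$. Finally, $\binom hm\ge(h-m)^m/m!$. ∎

**Claim 3.** There are $\kappa,t_*>0$ such that $u_h(t)\le\sqrt t$ whenever $0<t\le t_*$ and $th\le T-\kappa\sqrt t$.

*Proof.* The constants in the estimates below do not depend on $\kappa$. For $j\le h\le T/t$, applying (7) at $t^2$ gives $u_j(t^2)\le Ct^2(1+O(t))$.

Put $w_j=u_j(t)/t$ and $\tau(w)=\int_w^\infty dv/\psi(v)$. Then $\tau(C)=T$ and $\tau(w)\le2/w$. Also $w_0=C+O(t)$, so $u_0(t)\le\sqrt t$ for small $t$.

Let $1\le i\le h$, and suppose $u_j(t)\le\sqrt t$ for all $j<i$. For these $j$, equation (8) gives

$$0\le w_{j+1}-w_j\le t\,\psi(w_j)\big(1+O(\sqrt t)\big).$$

Since $\psi$ is increasing, $\tau(w_j)-\tau(w_{j+1})\le t(1+O(\sqrt t))$. Summing over $j<i$ and using $th\le T$, we obtain

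$$\tau(w_i)\ge T-th-\kappa'\sqrt t$$

for a constant $\kappa'>0$. Choose $\kappa=\kappa'+2$. Then $2\sqrt t\le\tau(w_i)\le2/w_i$, so $u_i(t)=tw_i\le\sqrt t$. This completes the induction. ∎

### B.2 Proof of Sufficiency

Write $\beta_h=\beta(G_h)$ and $\ell=\lceil\sqrt d\,\rceil$. Choose $h_0\in[3\ell,4\ell)$ with $\ell$ dividing $d-h_0$. By Theorem 4.1(a), both $\beta_{h_0}$ and $\beta_\ell$ are $O(\ell)$.

We add the remaining levels in bands of $\ell$, using $G_{h+\ell}=G_h\wr G_\ell$. For $h=h_0,h_0+\ell,\dots,d-\ell$, put

$$m_h=\left\lceil\frac{\ell\ln n+\ln(1/c)}{\ln((h-\ell)/T)}\right\rceil.$$

For large $d$, we have $1\le m_h\le\ell$. By Claim 2, $G_h$ has at least $n^\ell$ linearly independent invariants of degree $m_h+1$. Theorem 4.1(b) therefore gives

$$\max\{\beta_{h+\ell},\beta_\ell\}\le\max\{\beta_h,\beta_\ell\}+m_h+1.$$

Since $1/\ln(s/T)$ decreases for $s\ge\ell$,

$$m_h+1\le\ln n\int_{h-2\ell}^{h-\ell}\frac{ds}{\ln(s/T)}+O(1).$$

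There are $O(\sqrt d)$ bands, and their intervals of integration are nonoverlapping subintervals of $[\ell,d]$. Summing yields

$$\beta(G)\le T\ln n\cdot\operatorname{Li}(d/T)+O(\sqrt d).$$

### B.3 Proof of Necessity

Put $D=\kappa\sqrt{2d/T}$ and $t_h=T/(h+D)$. For large $d$, we have $D+1\le d$ and $t_0\le\min\{t_*,1/e\}$. Since $t_h\ge T/(2d)$,

$$T-t_hh=t_hD\ge\kappa\sqrt{t_h}.$$

Claim 3 gives $u_j(t_h)\le\sqrt{t_h}$ for all $j\le h$, and so $\ln\Phi_h(t_h)\le n\sqrt{t_h}$. These terms sum to $O(\sqrt d)$, and every $\ln(1/t_h)$ is at least one. By (3),

$$\gamma(G)\ \ge\ \sum_{h=1}^d\frac{\ln n}{\ln((h+D)/T)}-O(\sqrt d)\ \ge\ \ln n\int_{D+1}^d\frac{ds}{\ln(s/T)}-O(\sqrt d).$$

As $D=O(\sqrt d)$, the right side is $T\ln n\cdot\operatorname{Li}(d/T)-O(\sqrt d)$. Together with $\gamma(G)\le\beta(G)$ and Section B.2, this proves (a).

### B.4 Different Blocks at Different Levels

The lower bound in (b) follows from (4), since $R\le nd$.

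For the upper bound, every level has $a\ge0$ and $b\ge1$. The induction in Claim 2 therefore remains valid with the numbers $e_m$ for $(a,b)=(0,1)$. These satisfy $e_m/m!=C(C/2)^m\ge2^{-m}$. Hence $G_h$ has at least $((h-m)/2)^m$ linearly independent invariants of degree $m+1$, for $1\le m\le h$.

Repeat Section B.2, taking as outer group the hierarchy of levels $h+1,\dots,h+\ell$. Its identifying degree is $O(\ell)$ by Theorem 4.1(a). With

$$m_h=\left\lceil\frac{\ln(n_{h+1}\cdots n_{h+\ell})}{\ln((h-\ell)/2)}\right\rceil\le\ell,$$

we obtain

$$\beta(G)\le\sum_{3\ell<j\le d}\frac{\ln n_j}{\ln((j-2\ell)/2)}+O(\sqrt d).$$

The sum exceeds $\ln N/\ln d$ by at most

$$\ln n\sum_{i=\ell}^d\left(\frac1{\ln(i/2)}-\frac1{\ln d}\right)=O\!\left(\frac1{\ln^2d}\sum_{i=1}^d\ln\frac{2d}i\right)=O\!\left(\frac d{\ln^2d}\right).$$

This proves (b). ∎

## C Proof of Claim 1

Let $M_h$ be the length of the list for $G_h$ in Section B.2, and put $P=n^\ell$.

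Up to height $h_0$, we add one level at a time using (1). Thus $M_h=nM_{h-1}+M_1=O(n^h)$. Decoding this list takes one call per internal vertex and $O(hn^h)$ arithmetic operations. By the same recursion, each member is computed by an arithmetic circuit of size $O(n^h)$.

For a band above height $h\ge h_0$, the list (2) has length $M_{h+\ell}=PM_h+P^2+M_\ell$. Hence

$$\frac{M_{h+\ell}}{N_{h+\ell}}=\frac{M_h}{N_h}+O\!\left(\frac P{N_h}\right).$$

Since $N_{h_0}\ge P^3$ and $N_h$ grows geometrically, the increments have a bounded sum. So $M_d=O(N)$.

At each vertex on top of a band, the decoder does the following:

1. It decodes the pooled values, using $O(P)$ calls to the decoder for $H$.
2. It evaluates $A$, solves for $B$ and inverts $B$, using $O(P^3)$ operations.
3. It applies $B^{-1}$ to $M_h$ vectors, using $O(P^2M_h)$ operations.
4. It decodes the $P$ inner structures recursively.

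There are $N/(PN_h)$ such vertices. A band therefore costs $O(NP)$ operations and $O(N/N_h)$ calls. Including the bottom $h_0$ levels, the totals are $O(N)$ calls and $O(Nn^\ell\sqrt d)=N^{1+o(1)}$ operations. ∎
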